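# SketchOGD under Feedback: Sharp Error Bounds and Forgetting over Unbounded Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continual learner with fixed memory must compress its past, and the compressed past then steers its training. SketchOGD, for example, stores $k$ Gaussian combinations of past gradients and moves orthogonally to them. Its accuracy guarantees treat the gradients as independent of the sketch, an assumption that the algorithm itself violates. This paper determines the accuracy of the Gaussian sketch when each gradient may depend arbitrarily on the sketch so far. For gradients with Gram matrix $A$, the squared spectral error is governed by $\inf_{\lambda>0}\lambda\det(I+A/\lambda)^{1/k}$ in place of the usual spectral tail. We prove a dimension-free upper bound that holds at all times, and a lower bound for every spectrum. They match up to a factor $1\pm\varepsilon$ in $k$ and constants depending on $\varepsilon$. Feedback costs a constant factor under polynomial spectral decay, doubles the required memory under geometric decay, and can violate the classical error bound by an unbounded factor. As a consequence, for any network, optimizer and task sequence, the mean squared first-order forgetting of SketchOGD is $O(L^2R^2/k)$. Here $L$ bounds the gradients and $R$ bounds the net displacement of the weights. The horizon $t$ enters only through a factor $(\log t)^{O(1/k)}$.

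## 1. Introduction

A lifelong learner should keep what it has learned for as long as it runs, without its memory growing. Orthogonal gradient descent (OGD) [2] pursues the first goal by storing past model gradients and updating orthogonally to them. SketchOGD, due to Min, Wright, Bernstein and Azizan [1], meets the second by replacing those gradients with a random sketch of fixed size. Does such a sketch prevent forgetting over an arbitrarily long run?

The existing analysis leaves two obstacles. First, it bounds the sketching error for a fixed gradient matrix. In a running learner, the sketch determines the projection, the projection determines the weights, and the weights determine the next gradients. For an agent that acts on its environment, the weights also determine the next data. We call this dependence *feedback*. Second, the analysis expresses forgetting as a sum over intervening tasks, so bounding it term by term gives an estimate that grows with the horizon.

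This paper removes both obstacles without changing the algorithm. The sketch in question is the basic randomized range finder [3], so our results also describe that method on adaptively chosen streams. Our contributions are as follows:

- **§3** We formalize feedback and show that it can completely defeat two of the three variants of SketchOGD.
- **§4** For the remaining variant, we prove matching upper and lower bounds on the error under arbitrary feedback. We also show that the sketch's singular values certify its error, with asymptotically optimal constants.
- **§5** We identify a conservation law of SketchOGD and use it to bound forgetting by the net displacement of the weights. For realizable linear tasks, the resulting rate is optimal among OGD methods that protect $k$ directions.

### 1.1 Related Work

**Continual learning.** Doan et al. [4] analyze OGD and its PCA variant in the neural tangent kernel (NTK) regime. Evron et al. [5] show that, without memory, even realizable linear tasks can be forgotten almost entirely. Heckel [6] studies regularizers built from sketched Jacobians. Li, Wu and Braverman [7] derive a memory trade-off for two regression tasks, and name the corresponding question for projection methods as open.

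**Matrix approximation.** The standard analysis of the range finder [3] takes the matrix to be independent of the sketch, as does leave-one-out error estimation [8]. Frequent Directions [9] is deterministic and therefore unaffected by feedback. We compare with it in Section 6. Geometric means of approximation errors also appear in the analysis of greedy reduced bases [10].

**Adaptive inputs.** Adaptive queries can break any fixed linear sketch for the Euclidean norm [11], [12]. The work closest to ours concerns projections that draw fresh randomness at every step. Li [13] proves norm preservation for one adaptively generated vector. Janz, Litvak and Szepesvári [14] bound the extreme singular values of such a sketch. Janz, Akhavan and Szepesvári [15] represent each direction of a Gaussian sketch as a Brownian motion with a random clock, a viewpoint that also underlies our proof. The bounds in [14], [15] use nets and require $k\gtrsim p\log t$ in dimension $p$, whereas compression requires $k\ll p$. Our upper bound uses the method of mixtures [16] with the Newtonian potential. Our lower bound is related in spirit to Lattimore's adaptive regression designs [17] and to Schalkwijk–Kailath feedback coding [18].

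## 2. Background

We write $\|\cdot\|$ for the Euclidean or spectral norm. The eigenvalues $\sigma_i(A)$ of a positive semidefinite matrix and the singular values $s_i(Y)$ of a general matrix are listed in decreasing order and padded with zeros. Throughout, $k\ge4$ and $q:=k-2$, and $c,C>0$ denote universal constants.

### 2.1 Sketched Orthogonal Gradient Descent

Let $f(x,w)$ be a scalar model output with weights $w\in\mathbb R^p$, initialized at $w_0$. After each task, SketchOGD inserts the gradients of some of its examples into the sketch. Number these gradients consecutively across tasks as $g_t=\nabla_wf(x_t,w_t)$, where $w_t$ denotes the weights at the time of insertion. Let $G_t=[g_1\cdots g_t]$ and $A_t=G_tG_t^\top$. Every weight update is projected orthogonally to a *protected subspace*, which the three variants of [1] form as follows.

**SketchOGD-1** draws a fresh $\omega_t\sim N(0,I_k)$ for each gradient and protects the range of
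$$Y_t=\sum_{s\le t}g_s\omega_s^\top .$$

**SketchOGD-2** draws one Gaussian $\Omega\in\mathbb R^{p\times k}$ and protects the range of $A_t\Omega$.

**SketchOGD-3** also draws a Gaussian $\Psi\in\mathbb R^{l\times p}$ with $l\ge k$. It protects the range of $[Q\;X^\top]$, where $Q=\operatorname{orth}(A_t\Omega)$ and $X=(\Psi Q)^\dagger\Psi A_t$.

### 2.2 Sketching Accuracy without Feedback

Let $P_t$ project onto the protected subspace, and define
$$\mathcal E_t=\|(I-P_t)G_t\|_F^2,\qquad \mathcal S_t=\|(I-P_t)G_t\|^2=\max_{\|u\|\le1,\;P_tu=0}u^\top A_tu .$$
The first is the metric of [1]. The second controls forgetting, as Section 5 shows. For a fixed $G_t$, SketchOGD-1 satisfies [1], [3]
$$\mathbb E\,\mathcal E_t\le\Big(1+\frac{\gamma}{k-\gamma-1}\Big)\sum_{i>\gamma}\sigma_i(A_t)\qquad\text{for all }\gamma\le k-2. \tag{1}$$

## 3. Sketched Orthogonal Gradient Descent under Feedback

We assume only that each gradient is chosen before its own Gaussian vector is drawn.

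**Definition 3.1** (Feedback stream). A sequence $(g_t)$ is a *feedback stream* if there is a filtration $(\mathcal F_t)$ such that $g_t$ is $\mathcal F_{t-1}$-measurable, while $\omega_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. When weights are involved, $w_t$ is also $\mathcal F_{t-1}$-measurable.

Every run of SketchOGD-1 produces a feedback stream, whatever the model and optimizer. This remains true if the tasks are chosen by an adversary who sees the learner's entire state.

The other two variants reuse their randomness, which makes them vulnerable. All proofs are given in the appendix.

**Proposition 3.2** (Failure of SketchOGD-2 and SketchOGD-3). *Let $p>2k$. Insert the gradients $e_1,\dots,e_p$, followed by repeated copies of a unit vector orthogonal to the protected subspace at time $p$. For both variants, the protected subspace never changes again, and $\mathcal S_t\ge t-p$.*

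The best rank-one approximation of this stream has error $p-1$, yet both sketches miss almost all of its energy as $t$ grows. From here on, $\mathcal E_t$ and $\mathcal S_t$ refer to SketchOGD-1 unless stated otherwise.

## 4. Bounds on Sketching Accuracy

### 4.1 Constructing Measures Suited to Feedback

Our bounds involve one measure of the sketch and one measure of the gradients.

**Definition 4.1** (Volume scales). For $Y\in\mathbb R^{p\times k}$, a positive semidefinite $A$ and an integer $m\ge1$, let
$$V(Y)=\Big(\prod_{i\le q}s_i(Y)^2\Big)^{1/q},\qquad \Lambda_m(A)=\inf_{\lambda>0}\ \lambda\det(I+A/\lambda)^{1/m}.$$

The scale $\Lambda_m$ is a regularized geometric mean of the leading eigenvalues. It satisfies
$$(\sigma_1\cdots\sigma_m)^{1/m}\le\Lambda_m(A)\le e\operatorname{Tr}(A)/m. \tag{2}$$

Fix a failure probability $\delta\in(0,1)$. Making the bounds uniform over all times and all scales $v>0$ costs the factor
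$$\kappa(v)=\Big(\frac{1000\,k^3(1+|\log v|)^2}{\delta}\Big)^{2/q}.$$
This factor tends to $1$ as $k$ grows. For the sketch size $k=1200$ used in [1], with $\delta=10^{-6}$ and $|\log v|\le99$, it is below $1.09$.

### 4.2 Deriving Bounds

We first show that the stored sketch certifies its own accuracy.

**Theorem 4.2** (Error certificate). *For every feedback stream, with probability at least $1-\delta$, the following holds for all $t$ and all $v>0$ with $V(Y_t)\le v$:*
$$\mathcal E_t\le\kappa(v)\,v,\qquad \mathcal S_t\le\kappa(v)\,\frac{e\,v}{q}.$$

**Remark 4.3.** Both leading constants are optimal, even without feedback. If $G_t=I_p$ and $p\to\infty$, then $\mathcal E_t=p-k$ and $V(Y_t)\sim p$. If $G_t=I_{k+1}$ and $k\to\infty$, then $\mathcal S_t=1$ and $V(Y_t)\sim k/e$.

Bounding $V(Y_t)$ by the spectrum of the gradients gives the replacement for (1).

**Theorem 4.4** (Upper bound under feedback). *For every feedback stream, with probability at least $1-2\delta$, the following holds for all $t$, all $1\le m<q$ and all $v>0$ with $\Lambda_m(A_t)\le v$:*
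$$\max\Big\{\mathcal S_t,\ \frac eq\,\mathcal E_t\Big\}\le\kappa(v)^3\,\frac{m}{q-m}\,v .$$

The next theorem shows that $\Lambda$ is the correct scale. It starts from an arbitrary spectrum and adds $J$ adaptive coordinates. One such coordinate suffices for the spectral error.

**Theorem 4.5** (Lower bound for every spectrum). *Let $0<\varepsilon\le1$, and let $k\ge128/\varepsilon$, $K\ge(1+\varepsilon)k$ and $J\ge1$ be integers. For every positive semidefinite $\Sigma\in\mathbb R^{d\times d}$, there is a feedback stream in $\mathbb R^{d+J}$ of deterministic length $T$ with the following properties. Its first $d$ coordinates are deterministic and have Gram matrix $\Sigma$. With probability at least $1/2$,*
$$\min\{\mathcal S_T,\ \mathcal E_T/J\}\ \ge\ c\,\varepsilon^3\max\{\Lambda_K(\Sigma),\ \Lambda_{K+J}(A_T)\}.$$

Take $m=\lfloor(1-\varepsilon)q\rfloor$ in Theorem 4.4, and $J=1$ or $J=\lceil\varepsilon k\rceil$ in Theorem 4.5. Up to powers of $\kappa$ and constants depending on $\varepsilon$, the worst-case errors under feedback are then
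$$\mathcal S\asymp\Lambda_{(1\pm O(\varepsilon))k},\qquad \mathcal E\asymp k\,\Lambda_{(1\pm O(\varepsilon))k}.$$
The adversary needs to see only the protected subspace (Remark B.5).

**Remark 4.6.** The cost of feedback depends on the spectral decay. Appendix A gives the calculations.

- If $\sigma_i\asymp i^{-\alpha}$ with $\alpha>1$, then $\mathcal S\lesssim k^{-\alpha}$. No $k$-dimensional subspace does better by more than a constant.
- If $\sigma_i=e^{-\beta i}$, the error is $e^{-(1+o(1))\beta k}$ without feedback and $e^{-(1+o(1))\beta k/2}$ with it. Feedback doubles the memory needed.
- If a few eigenvalues dominate, the error can exceed the right side of (1) by an arbitrarily large factor.

The same proof replaces the requirement $k\gtrsim p\log t$ of net arguments by a dimension-free one, for the following regularized embedding bound.

**Corollary 4.7** (Sequential embedding). *Fix $\lambda>0$. For every feedback stream, with probability at least $1-2e^{-k}$, every $t$ with $\log\det(I+A_t/\lambda)\le k$ satisfies*
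$$A_t\preceq C\,(\lambda I+Y_tY_t^\top/k).$$

## 5. Analysis of Catastrophic Forgetting

After $t$ insertions, SketchOGD-1 confines the weights to $w_t+\ker Y_t^\top$. We call the points of this affine space *admissible at time $t$*. In particular, $w_{t+1}$ is admissible at time $t$.

**Definition 5.1** (Total forgetting). The first-order forgetting of the weights $w$ at time $t$ is
$$CF_t(w)=\sum_{s\le t}\big(g_s^\top(w-w_s)\big)^2 .$$

In the NTK regime with every example sketched, this is the catastrophic forgetting of [1], summed over all source tasks.

Each example is compared with its own weights $w_s$, so one might expect $CF_t$ to grow with the length of the training path. The following identity prevents this.

**Lemma 5.2** (Conservation law). *If $w$ is admissible at time $t$, then*
$$\sum_{s\le t}g_s^\top(w-w_s)\,\omega_s=0 .$$

The identity lets us treat $g_s^\top w_s$ as one more coordinate of the sketched gradient. That coordinate depends on the sketch even for a linear model with fixed data, which is why the next result needs Theorem 4.2.

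**Theorem 5.3** (Forgetting for arbitrary models). *Fix $R>0$ and run SketchOGD-1 with any differentiable model, optimizer and adaptive task sequence. With probability at least $1-2\delta$, the following holds for all $t$, all $w$ admissible at time $t$ with $\|w-w_0\|\le R$, all $1\le m<q$ and all $v>0$:*
$$CF_t(w)\le\kappa(v)^2\,\frac{e\,v}{q}\,R^2\quad\text{if }V(Y_t)\le v,$$
$$CF_t(w)\le\kappa(v)^5\,\frac{m\,v}{q-m}\,R^2\quad\text{if }\Lambda_m(A_t)\le v.$$

**Remark 5.4.** Suppose that $\|g_s\|\le L$, that $w$ and all $w_s$ lie within distance $R$ of $w_0$, and that $\nabla_wf(x,\cdot)$ is $\beta$-Lipschitz on that ball. Taking $m=1$ and using (2) and Taylor's theorem, we obtain
$$\Big(\frac1t\sum_{s\le t}\big(f(x_s,w)-f(x_s,w_s)\big)^2\Big)^{1/2}\le\kappa(eL^2t)^{5/2}\,LR\sqrt{\frac{e}{k-3}}+2\beta R^2 .$$
The last term is the curvature error, which full-memory OGD also incurs.

For realizable linear tasks, we need no assumption on the displacement, and every new task can still be learned exactly.

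**Theorem 5.5** (Realizable linear tasks). *Let $f(x,w)=x^\top w$ with labels $x^\top w^*$. Sketch every example, and train each task to convergence by projected gradient descent on its squared loss.*

*(a) SketchOGD-1 fits each task exactly. After each task, its weights $w$ satisfy $CF_t(w)\le\mathcal S_t\|w_0-w^*\|^2$.*

*(b) Consider any OGD method whose protected subspace lies in the span of past gradients. Any stream $g_1,\dots,g_t$ can be realized by such tasks in one extra dimension. It can then be followed by one adaptively chosen example, after which $CF_t(w)=\frac14\mathcal S_t\|w_0-w^*\|^2$.*

**Remark 5.6.** Worst-case forgetting therefore equals $\mathcal S_t\|w_0-w^*\|^2$ up to a factor of $4$, and Theorems 4.4 and 4.5 characterize it. For inputs of norm at most $1$ and $\|w_0-w^*\|=1$, the forgetting per example compares as follows.

- SketchOGD-1 forgets at most $\kappa(et)^3e/(k-3)$.
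- Every method as in (b) that protects $k$ directions can be made to forget $1/(4(k+1))$, by cycling through $k+1$ orthonormal inputs.
- SketchOGD-2 and SketchOGD-3 can be made to forget $1/4-o(1)$ for every $k$, by Proposition 3.2.

## 6. Discussion

Without feedback, the bounds of [1] favor SketchOGD-2 and SketchOGD-3 when the spectrum decays sharply. Under arbitrary feedback the ranking reverses. SketchOGD-1 survives because energy added in any fixed direction drives a fresh $k$-dimensional random walk, and such a walk rarely returns to the origin. An adversary must keep changing the direction it is trying to hide. The determinant in $\Lambda_k$ measures how much room it has to do so.

The lower bound concerns the Gaussian sketch, and other compression methods can avoid it. Frequent Directions attains $\mathcal S_t\le\sum_{i>\gamma}\sigma_i(A_t)/(k-\gamma)$ on every stream [9], at the price of repeated singular value decompositions. Our results show that plain rank-one Gaussian updates achieve the same rate under polynomial decay, and can fall far behind when the spectrum has large gaps.

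**Future work.** Our lower bound uses an adversary, and we do not know how closely ordinary training approaches it. For nonrealizable tasks, Theorem 5.3 controls forgetting within a given radius but does not guarantee that new tasks can be fitted there. It also remains to remove the $\varepsilon$ slack and to treat non-Gaussian updates.

## 7. Conclusion

We determined the accuracy of the sketch in SketchOGD when the sketch influences its own input. The usual spectral-tail guarantee fails, and a geometric-mean guarantee takes its place. Together with a conservation law, it shows that a fixed-size sketch controls first-order forgetting over unbounded horizons.

## Appendix

### A. Spectral Decay

The lower bound in (2) follows from $\lambda^m\det(I+A/\lambda)\ge\prod_{i\le m}(\lambda+\sigma_i)$. The upper bound follows from $\det(I+A/\lambda)\le e^{\operatorname{Tr}A/\lambda}$ with $\lambda=\operatorname{Tr}A/m$.

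*Polynomial decay.* If $\sigma_i\le i^{-\alpha}$ and $\lambda=m^{-\alpha}$, then $\log\det(I+A/\lambda)\le m\int_0^\infty\log(1+x^{-\alpha})\,dx$. Hence $\Lambda_m=O_\alpha(m^{-\alpha})$, and we apply Theorem 4.4 with $m=\lfloor q/2\rfloor$. Every $k$-dimensional subspace has $\mathcal S\ge\sigma_{k+1}$.

*Geometric decay.* If $\sigma_i=e^{-\beta i}$, then (2) and the choice $\lambda=\sigma_m$ give $\log\Lambda_m=-\beta m/2+O_\beta(1)$. In contrast, (1) with $\gamma=k-2$ is $O_\beta(ke^{-\beta k})$.

*Spikes.* Apply Theorem 4.5 with $\varepsilon=J=1$, $K=2k$ and $\Sigma=\operatorname{diag}(MI_r,I_K)$, where $M\ge1$ and $1\le r\le k-3$. Eigenvalue interlacing gives $\sum_{i>r+1}\sigma_i(A_T)\le K$. Yet (2) gives $\mathbb E\,\mathcal E_T\ge cM^{r/K}$, which is unbounded in $M$.

### B. Proofs

We use the following classical facts.

- **Ville's inequality.** A nonnegative supermartingale with $M_0\le a$ stays below $a/\delta$ forever with probability at least $1-\delta$.
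- **Anderson's inequality.** If $Z$ is a centered Gaussian vector and $y$ is fixed, then $\|y+Z\|$ stochastically dominates $\|Z\|$.
- **Newton's theorem.** The average of $\|\cdot\|^{2-k}$ over the sphere in $\mathbb R^k$ with center $x$ and radius $\rho$ is $\max(\|x\|,\rho)^{2-k}$.
- **Horn's inequality.** $\prod_{i\le q}s_i(MZ)\le\prod_{i\le q}s_i(M)s_i(Z)$.
- **Inverse moments.** $\mathbb E(\chi_n^2)^{-j}=\prod_{i\le j}(n-2i)^{-1}$ for $n>2j$. If $W$ is a standard $n\times n$ Wishart matrix with $n+b$ degrees of freedom and $b\ge2$, then $\mathbb EW^{-1}=I/(b-1)$.

#### B.1 Failure of the other variants

*Proof of Proposition 3.2.* At time $p$ we have $A_p=I$. The repeated vector $g$ therefore satisfies $g^\top\Omega=0$, so $A_t\Omega=\Omega$ for all $t\ge p$. For SketchOGD-3 it also satisfies $Xg=0$, where $X=(\Psi Q)^\dagger\Psi$. The later value of $X$ is $X(I+(t-p)gg^\top)=X$. So $g$ stays orthogonal to the protected subspace, and $\mathcal S_t\ge g^\top A_tg\ge t-p$. ∎

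#### B.2 The certificate

**Lemma B.1** (One scale). *Let $Y_t=Y_0+\sum_{s\le t}g_s\omega_s^\top$ for a feedback stream and a deterministic $Y_0$. Fix $v>0$ and set $\chi=(120\sqrt q/\delta)^{2/q}$. With probability at least $1-\delta$, every $t$ with $V(Y_t)\le v$ satisfies $\mathcal E_t\le\chi v$ and $\mathcal S_t\le\chi ev/q$.*

*Proof.* **Step 1: a supermartingale.** Let $\xi\sim N(0,I_k)$ and $c_k=\mathbb E\|\xi\|^{-q}<\infty$. For $b\ge0$, Newton's theorem gives
$$H_b(x):=\mathbb E\|x+\sqrt b\,\xi\|^{-q}=\mathbb E\max(\|x\|,\sqrt b\,\|\xi\|)^{-q}.$$
Thus $H_b(x)$ is nonincreasing in $b$ and is at most $c_kb^{-q/2}$. Fix $a>0$. For $u\in\mathbb R^p$, define
$$b_t=(a-u^\top A_tu)_+,\qquad M_t(u)=H_{b_t}(Y_t^\top u).$$
Both $b_t$ and $g_t^\top u$ are $\mathcal F_{t-1}$-measurable, and $b_t+(g_t^\top u)^2\ge b_{t-1}$. Hence
$$\mathbb E[M_t(u)\mid\mathcal F_{t-1}]=H_{b_t+(g_t^\top u)^2}(Y_{t-1}^\top u)\le M_{t-1}(u).$$
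Average over an independent $u\sim N(0,I_p)$. Then $M_t=\mathbb E_uM_t(u)$ is a nonnegative supermartingale with $M_0\le c_ka^{-q/2}$. With probability at least $1-\delta/2$,
$$M_t<(2/\delta)\,c_ka^{-q/2}\quad\text{for all }t. \tag{3}$$

**Step 2: relating it to the error.** Fix the history and let $Q_t=\|G_t^\top(I-P_t)u\|^2$. The vector $Y_t^\top u$ depends only on $P_tu$, which is independent of $(I-P_t)u$. Conditioning on $P_tu$ and applying Anderson's inequality,
$$M_t\ge\mathbb E_u\big[\|Y_t^\top u\|^{-q}\,\mathbf 1\{\|G_t^\top u\|^2\ge a\}\big]\ge\mathbb E_u\|Y_t^\top u\|^{-q}\cdot\mathbb P_u(Q_t\ge a).$$

Write $s_i=s_i(Y_t)$ and $S=\operatorname{diag}(s_1,\dots,s_q,s_q,s_q)$, and first assume $s_q>0$. Let $\phi$ be uniform on the unit sphere of $\mathbb R^k$. Computing the volume of $\{x:\|Sx\|\le1\}$ in polar coordinates gives $\mathbb E\|S\phi\|^{-k}=1/\det S$. Since $\|S\phi\|\ge s_q$,
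$$\mathbb E_u\|Y_t^\top u\|^{-q}\ge c_k\,\mathbb E\|S\phi\|^{-q}\ge c_ks_q^2\,\mathbb E\|S\phi\|^{-k}=c_kV(Y_t)^{-q/2}.$$
If $s_q=0$, the left side is infinite. In both cases, (3) implies
$$\mathbb P_u(Q_t\ge a)<(2/\delta)(v/a)^{q/2}\quad\text{whenever }V(Y_t)\le v. \tag{4}$$

**Step 3: choosing $a$.** The variable $Q_t$ is a weighted sum of independent $\chi_1^2$ variables. Its weights are nonnegative, with sum $\mathcal E_t$ and maximum $\mathcal S_t$. We may assume $\mathcal E_t>0$.

The centered variable $Z=Q_t-\mathcal E_t$ has $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,
$$\mathbb P_u(Q_t\ge\mathcal E_t)\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac1{60}.$$
So (4) with $a=\chi v$ forces $\mathcal E_t<\chi v$.

The standard Gaussian tail bound gives $\mathbb P_u(Q_t\ge q\mathcal S_t)\ge\mathbb P(\chi_1^2\ge q)\ge e^{-q/2}/(3\sqrt q)$. So (4) with $a=e\chi v$ forces $q\mathcal S_t<e\chi v$. A union bound over these two values of $a$ finishes the proof. ∎

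*Proof of Theorem 4.2.* For $j\in\mathbb Z$, apply Lemma B.1 at the scale $v_j=e^{2j/q}$ with failure probability
$$\delta_j=\frac{\delta}{3(1+|j|)^2},\qquad\text{so that }\sum_j\delta_j\le\delta.$$
Given $v$, take $j=\lceil(q/2)\log v\rceil$. Then $v\le v_j\le e^{2/q}v$ and $1+|j|\le k(1+|\log v|)$. The claim follows because $360e<1000$. ∎

#### B.3 The upper bound

**Lemma B.2** (Volume of the sketch). *With probability at least $1-\delta$, for all $t$, all $1\le m<q$ and all $v>0$ with $\Lambda_m(A_t)\le v$,*
$$V(Y_t)\le v':=\kappa(v)\frac{qm}{e(q-m)}\,v .$$
*Moreover, $\kappa(v')\le\kappa(v)^2$.*

*Proof.* Fix $\lambda>0$. Let $D_t(\lambda)=\log\det(I+A_t/\lambda)$ and $Z_t=(A_t+\lambda I)^{-1/2}Y_t$. As in [16], average the martingale $\exp(\operatorname{Tr}\Theta^\top Y_t-\frac12\operatorname{Tr}\Theta^\top A_t\Theta)$ over matrices $\Theta$ with independent $N(0,1/\lambda)$ entries. The result is $\exp(\frac12\|Z_t\|_F^2-\frac k2D_t(\lambda))$. By Ville's inequality, with probability at least $1-\delta'$,
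$$\|Z_t\|_F^2\le kD_t(\lambda)+2\log(1/\delta')\quad\text{for all }t. \tag{5}$$
Horn's inequality and the AM–GM inequality give
$$V(Y_t)\le\lambda e^{D_t(\lambda)/q}\,\|Z_t\|_F^2/q. \tag{6}$$
Impose (5) for every $\lambda_j=e^{j/k}$, $j\in\mathbb Z$, with $\delta'=\delta_j$ as above.

By continuity, we may assume $v>\Lambda_m(A_t)$. Then $v=\lambda e^{D/m}$ for some $\lambda>0$, where $D=D_t(\lambda)$. Take $j=\lceil k\log\lambda\rceil$, so that $\lambda_j\le e^{1/k}\lambda$ and $D_t(\lambda_j)\le D$. Since $|\log\lambda|\le|\log v|+D$, we have $1+|j|\le k(1+|\log v|)(1+D)$. Hence
$$\log(1/\delta_j)\le\ell+2D,\qquad\text{where }\ell=\log\big(3k^2(1+|\log v|)^2/\delta\big).$$
Applying (5) and (6) at $\lambda_j$,
$$V(Y_t)\le e^{1/k}\lambda e^{D/q}\,\frac{(k+4)D+2\ell}{q}\le e^{7/q}\lambda e^{D/q}\Big(D+\frac{2\ell}q\Big).$$
Now use $y\le e^{\gamma y}/(e\gamma)$ with $y=D+2\ell/q$ and $\gamma=1/m-1/q\in(0,1)$. This gives $V(Y_t)\le e^{(7+2\ell)/q}v/(e\gamma)\le v'$.

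For the last claim, put $X=\kappa(v)^{q/2}\ge1000k^3$. Then $|\log(v'/v)|\le2\log X$, and so $\kappa(v')^{q/2}\le X(1+2\log X)^2\le X^2$. ∎

*Proof of Theorem 4.4.* Apply Theorem 4.2 at the scale $v'$ of Lemma B.2. ∎

*Proof of Corollary 4.7.* Pad the gradients with $k$ zeros and start the sketch from $[0;\sqrt{k\lambda}\,I_k]$. This gives $\tilde Y_t=[Y_t;\sqrt{k\lambda}\,I_k]$ and adds $k^2$ to $\|Z_t\|_F^2$. By (5) with $\delta'=e^{-k}$ and (6), $V(\tilde Y_t)\le40k\lambda$ whenever $D_t(\lambda)\le k$. At these times, Lemma B.1 with $\delta=e^{-k}$ bounds the padded spectral error by $C\lambda$. For every $u$, the vector $(u,-Y_t^\top u/\sqrt{k\lambda})$ lies in $\ker\tilde Y_t^\top$. Therefore $u^\top A_tu\le C(\lambda\|u\|^2+\|Y_t^\top u\|^2/k)$. ∎

#### B.4 The lower bound

The adversary first inserts a gradient that it wants to hide, which leaves a vector $x$ in one row of the sketch. It then arranges for a small combination of the other rows to cancel that row. The first lemma shows how much of $x$ one eigendirection can cancel.

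**Lemma B.3** (One direction). *Let $n\ge16$ and $0<\mu\le\sigma/2$, and let $\omega_t\sim N(0,I_n)$ be independent. There are deterministic $h_1,\dots,h_N>0$ with $\sum_th_t^2=\sigma$ and the following property. For each $x\in\mathbb R^n$ there is a martingale $0=\vartheta_0,\vartheta_1,\dots,\vartheta_N$ such that*
$$x'=x+\sum_th_t(\vartheta_{t-1}-\vartheta_N)\,\omega_t$$
*is orthogonal to $z=\sum_th_t\omega_t$. With $\rho=(2\mu/\sigma)^{1/(n+3)}$,*
$$\mathbb E\vartheta_N^2\le\frac{14\|x\|^2}{n^2\mu},\qquad \mathbb E\|x'\|^2\le\rho\|x\|^2,\qquad \mathbb E\frac{\|x'\|^2}{\|z\|^2}\le\frac{2\rho\|x\|^2}{(n-2)\sigma}.$$

*Proof.* Assume $x\ne0$. Choose $0=a_0<a_1<\dots<a_N$ with $a_1=\mu$, $a_{N-1}=\sigma/2$ and $a_N=\sigma$, and put $h_t^2=a_t-a_{t-1}$. Take the steps small enough that $h_t^2/a_t\le1/(n+3)$ for $2\le t\le N-1$.

Let $z_t=\sum_{j\le t}h_j\omega_j$ and $x_0=x$, and define
$$\Delta_t=\frac{x_{t-1}^\top z_t}{\|z_t\|^2},\qquad x_t=x_{t-1}-\Delta_tz_t,\qquad\vartheta_t=\vartheta_{t-1}+\Delta_t .$$
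Thus $x_t$ is the projection of $x_{t-1}$ onto $z_t^\perp$. By induction, $x_t=x+\sum_{j\le t}h_j(\vartheta_{j-1}-\vartheta_t)\omega_j$, so $x'=x_N$.

Put $\xi_t=\omega_t^\top x_{t-1}/\|x_{t-1}\|\sim N(0,1)$ and $R_t=\|z_t\|^2/a_t\sim\chi_n^2$. Since $x_{t-1}\perp z_{t-1}$,
$$\Delta_t=\frac{h_t\|x_{t-1}\|\,\xi_t}{a_tR_t}.$$
Reflecting $\omega_t$ along $x_{t-1}$ flips $\xi_t$ and preserves $R_t$, so $\vartheta$ is a martingale. By Cauchy–Schwarz, $\mathbb E[\xi_t^2/R_t^2]\le\sqrt3/(n-8)^2\le7/n^2$. Also, $\|x_{t-1}\|\le\|x\|$ and $\sum_th_t^2/a_t^2\le2/\mu$. This proves the first bound.

For the second bound, let $\alpha_t=\mathbb E\|x_t\|^2$, $\beta_t=\mathbb E[\|x_t\|^2R_t]$ and $\nu=n+2$. Fix $2\le t\le N-1$ and write $s=h_t^2/a_t$. Replacing the optimal coefficient $\Delta_t$ by $x_{t-1}^\top z_t/(\nu a_t)$ gives
$$\|x_t\|^2\le\|x_{t-1}\|^2\big(1-2s\xi_t^2/\nu+s\xi_t^2R_t/\nu^2\big).$$
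Given the past, $\xi_t^2R_t$ has mean $(1-s)R_{t-1}+s\nu$, and $R_t$ has mean $(1-s)R_{t-1}+sn$. Using also $\|x_t\|\le\|x_{t-1}\|$, we get
$$\alpha_t\le\Big(1-\frac{2s-s^2}{\nu}\Big)\alpha_{t-1}+\frac{s(1-s)}{\nu^2}\beta_{t-1},\qquad \beta_t\le(1-s)\beta_{t-1}+sn\,\alpha_{t-1}.$$
Each such step therefore multiplies $\max(\alpha_t,\beta_t/\nu)$ by at most $1-s/\nu$. Because $s\le1/(n+3)$,
$$1-s/\nu\le(1-s)^{1/(n+3)}=(a_{t-1}/a_t)^{1/(n+3)}.$$
Since $\max(\alpha_1,\beta_1/\nu)\le\|x\|^2$, it follows that $\alpha_N\le\alpha_{N-1}\le\rho\|x\|^2$.

Finally, $h_N^2=\sigma/2$. By Anderson's inequality, the conditional mean of $\|z_N\|^{-2}$ given the first $N-1$ steps is at most $2/((n-2)\sigma)$. Together with $\|x_N\|\le\|x_{N-1}\|$, this proves the third bound. ∎

We now use the eigendirections in turn. Each one shrinks $x$ and also removes a dimension from the problem. These two effects together produce the geometric mean.

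**Lemma B.4** (Cancellation). *Let $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_d)$ be positive semidefinite. Let $\lambda>0$, and let $b\ge16$ and $0\le r\le k-b$ be integers. Suppose that $\sigma_i\ge\lambda$ for $i\le r$ and that $\sum_i\min(\sigma_i/\lambda,1)=k+b$. Put*
$$\mu=\tfrac12\big(\sigma_1\cdots\sigma_r\,\lambda^{k-r+4}\big)^{1/(k+4)}.$$
*There is a finite deterministic sequence $h_t\in\mathbb R^d$ with $\sum_th_th_t^\top=\Sigma$ and the following property. For each $x\in\mathbb R^k$ there are predictable scalars $c_t$ and a random $\theta\in\mathbb R^d$ with*
$$x+\sum_t(c_t-\theta^\top h_t)\,\omega_t=0,\qquad \mathbb E\|\theta\|^2\le\frac{7k^2}{b^3}\cdot\frac{\|x\|^2}{\mu}.$$

*Proof.* Set $n_i=k-i+1$, $\mu_{r+1}=\lambda/2$ and $B_{r+1}=1/b$. For $i=r,\dots,1$, define
$$\mu_i^{\,n_i+4}=\frac{\sigma_i}2\,\mu_{i+1}^{\,n_i+3},\qquad B_i=\frac{n_i}{n_i-2}B_{i+1}+\frac{14}{n_i^2}.$$
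Then $\mu_1=\mu$ and $\mu_{i+1}\le\mu_i\le\sigma_i/2$. Moreover, $(2\mu_i/\sigma_i)^{1/(n_i+3)}=\mu_{i+1}/\mu_i$. Let $\bar\sigma_i=\sigma_i$ for $i\le r$, and $\bar\sigma_{r+1}=\lambda$.

We prove the following claim by downward induction on $i$. For Gaussian vectors in $\mathbb R^{n_i}$, there is a deterministic sequence with Gram matrix $\operatorname{diag}(\sigma_i,\dots,\sigma_d)$ that cancels each $x\in\mathbb R^{n_i}$ as in the statement. Writing $f_t=c_t-\theta^\top h_t$, it achieves
$$\mathbb E\|\theta\|^2\le B_i\|x\|^2/\mu_i,\qquad \mathbb E\|f\|^2\le\bar\sigma_iB_i\|x\|^2/\mu_i. \tag{7}$$
The quantities $c_t$ and $\theta$ will be linear in $x$.

**Base case $i=r+1$.** Let $n=k-r$. For $j>r$, use $h_j=\sqrt{\sigma_j}e_j$ and $c_j=0$, omitting zero eigenvalues. Put
$$\tau_j=\min(\sigma_j,\lambda),\qquad W=\sum_{j>r}\tau_j\omega_j\omega_j^\top,\qquad \theta_j=\frac{\tau_j\,\omega_j^\top W^{-1}x}{\sqrt{\sigma_j}} .$$
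Then $\sum_jf_j\omega_j=-x$, and both $\|\theta\|^2$ and $\|f\|^2/\lambda$ are at most $x^\top W^{-1}x$.

The numbers $\tau_j/\lambda$ lie in $[0,1]$ and sum to $n+b$. They therefore form a convex combination of indicator vectors of sets of size $n+b$. Convexity of the matrix inverse and the Wishart formula give $\mathbb EW^{-1}\preceq I/(\lambda(b-1))$. This implies (7).

**Inductive step.** Let $n=n_i$. Run Lemma B.3 along coordinate $i$ with parameters $(\mu_i,\sigma_i)$, setting $c_t=\vartheta_{t-1}h_t$. This first phase produces $x'\perp z$.

Split each later $\omega_t$ into its component $\omega_t'$ in $z^\perp\cong\mathbb R^{n-1}$ and its coordinate $\eta_t$ along $z$. Given the first phase, these are independent standard Gaussians. Apply the inductive hypothesis to $x'$ and the $\omega'_t$, obtaining $\theta'$ and $f'$. Then
$$x'+\sum_tf'_t\omega_t=\Delta z,\qquad\text{where }\Delta=\sum_tf'_t\eta_t/\|z\| .$$
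Taking $\theta=(\vartheta_N+\Delta,\theta')$ therefore cancels $x$ exactly.

Given the first phase and all the $\omega'_t$, the variable $\Delta$ is centered with variance $\|f'\|^2/\|z\|^2$. The inductive hypothesis and Lemma B.3, with $\rho=\mu_{i+1}/\mu_i$ and $\bar\sigma_{i+1}\le\sigma_i$, give
$$\mathbb E\Delta^2\le\frac{2B_{i+1}}{n-2}\frac{\|x\|^2}{\mu_i},\qquad \mathbb E\|\theta'\|^2\le B_{i+1}\frac{\|x\|^2}{\mu_i},\qquad \mathbb E\|f'\|^2\le\sigma_iB_{i+1}\frac{\|x\|^2}{\mu_i}.$$
Since $\mathbb E\|\theta\|^2=\mathbb E\vartheta_N^2+\mathbb E\Delta^2+\mathbb E\|\theta'\|^2$, the first bound in (7) follows. The residuals of the first phase are $h_t(\vartheta_{t-1}-\vartheta_N-\Delta)$. By the martingale property, their expected squares sum to at most $\sigma_i(\mathbb E\vartheta_N^2+\mathbb E\Delta^2)$. This gives the second bound in (7).

**Solving the recursion.** Dividing the recursion for $B_i$ by $n_i(n_i-1)$ and summing,
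$$\frac{B_1}{k(k-1)}\le\frac1{b^2(b-1)}+\sum_{n>b}\frac{14}{n^3(n-1)}\le\frac7{b^3}.\qquad∎$$

*Proof of Theorem 4.5.* Rotate so that $\Sigma$ is diagonal. Let $b=\lfloor\varepsilon k/8\rfloor$. Then $b\ge16$, $b\ge\varepsilon k/9$ and
$$K\ge\frac{(k+4)(k+b)}{k-b}.$$
If $\operatorname{rank}\Sigma<k+b$, both scales in the theorem vanish and there is nothing to prove. Otherwise, choose $\lambda$ with $\sum_i\min(\sigma_i/\lambda,1)=k+b$. Let $r=\min(k-b,\#\{i:\sigma_i\ge\lambda\})$, and define $\mu\ge\lambda/2$ as in Lemma B.4.

**Comparing $\mu$ with $\Lambda_K$.** At most $k+b$ eigenvalues are at least $\lambda$, and $1+y\le\max(y,1)\,e^{\min(y,1)}$ for $y\ge0$. Since the eigenvalues decrease,
$$\det(I+\Sigma/\lambda)\le e^{k+b}\Big(\prod_{i\le r}\frac{\sigma_i}\lambda\Big)^{\frac{k+b}{k-b}}=e^{k+b}\Big(\frac{2\mu}\lambda\Big)^{\frac{(k+4)(k+b)}{k-b}}.$$
Therefore
$$\Lambda_K(\Sigma)^K\le\lambda^K\det(I+\Sigma/\lambda)\le(2e\mu)^K. \tag{8}$$

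**The stream.** Put $\eta=b^3\mu/(7k^3)$. The first $J$ gradients are $g_j=(0,\sqrt\eta\,e_j)$. The later gradients are $(h_t,c_t^{(1)},\dots,c_t^{(J)})$, where $c^{(j)}$ and $\theta^{(j)}$ come from Lemma B.4 with $x=\sqrt\eta\,\omega_j$. All $J$ copies share the same $h_t$ and the same later Gaussian vectors.

The vectors $u_j=(-\theta^{(j)},e_j)$ lie in $\ker Y_T^\top$, and $\mathbb E\|\theta^{(j)}\|^2\le1$. By Markov's inequality, $\frac1J\sum_j\|u_j\|^2\le3$ with probability at least $1/2$. We work on this event.

**The error.** Let $U=[u_1\cdots u_J]$, let $\Pi$ project onto its range, and put $\zeta=\operatorname{Tr}(\Pi A_T)/J$. Then $\min(\mathcal S_T,\mathcal E_T/J)\ge\zeta$. Counting only the first $J$ gradients,
$$\zeta\ge\frac1J\sum_{j\le J}\|\Pi g_j\|^2\ge\frac\eta J\sum_{j\le J}\frac1{\|u_j\|^2}\ge\frac\eta3\ge c\,\varepsilon^3\mu .$$
By (8), this proves the bound in terms of $\Lambda_K(\Sigma)$.

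For the other bound, change to the basis consisting of the first $d$ coordinate vectors and $u_1,\dots,u_J$. This change has determinant $1$. The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Combining this with the AM–GM inequality,
$$\det(A_T+\lambda I)\le\det(\Sigma+\lambda I)\det\big(U^\top(A_T+\lambda I)U\big)\le\det(\Sigma+\lambda I)\,\big(3(\zeta+\lambda)\big)^J .$$
By (8) and $\lambda\le2\mu$, we get $\Lambda_{K+J}(A_T)^{K+J}\le(2e\mu)^K(3\zeta+6\mu)^J$. Hence $\Lambda_{K+J}(A_T)\le C\varepsilon^{-3}\zeta$. ∎

**Remark B.5.** The construction reads the vectors $\omega_t$, but it can be run from $\operatorname{range}Y_t$ alone. Begin with $N_0$ gradients $\tau e_j$ in $N_0$ additional coordinates. They leave a fixed block $\tau\Gamma$ in the sketch, where $\Gamma\in\mathbb R^{N_0\times k}$ is Gaussian. Choose an orthonormal basis $O$ of its range and write $\Gamma=\sqrt{N_0}\,OZ$.

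The unique basis of $\operatorname{range}Y_t$ whose additional block is $\tau\sqrt{N_0}\,O$ equals $Y_tZ^{-1}$. It reveals $Z^{-\top}\omega_t$ whenever $g_t\ne0$. These vectors satisfy the same linear relations as the $\omega_t$. Their joint law over the $T$ steps of the construction tends to the standard Gaussian law in total variation as $N_0\to\infty$. Running the construction on them therefore succeeds with probability $1/2-o(1)$. For small $\tau$, the determinant estimate changes by at most a factor of $2$.

#### B.5 Forgetting

*Proof of Lemma 5.2.* Write $w-w_s=(w-w_t)+\sum_{j=s}^{t-1}(w_{j+1}-w_j)$ and exchange the sums:
$$\sum_{s\le t}\omega_sg_s^\top(w-w_s)=Y_t^\top(w-w_t)+\sum_{j=1}^{t-1}Y_j^\top(w_{j+1}-w_j).$$
Every term on the right vanishes by admissibility. ∎

*Proof of Theorem 5.3.* Let $\rho=R/\sqrt k$ and $a=(k+1)^{-1/(2q)}$. The vectors
$$\tilde g_s=a\,\big(g_s,\ g_s^\top(w_s-w_0)/\rho\big)\in\mathbb R^{p+1}$$
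form a feedback stream for the same $\omega_s$. We work on the event of Theorem 4.2 for this stream and the event of Lemma B.2 for the original stream.

Let $w$ be admissible at time $t$ with $\|w-w_0\|\le R$. By Lemma 5.2, the sketch of the new stream is
$$\tilde Y_t=aMY_t,\qquad M=\begin{bmatrix}I_p\\(w-w_0)^\top/\rho\end{bmatrix}.$$
The largest singular value of $M$ is at most $\sqrt{k+1}$, and the others equal $1$. Horn's inequality gives $V(\tilde Y_t)\le V(Y_t)$.

The vector $u=(w-w_0,-\rho)$ satisfies $M^\top u=0$, so it lies in $\ker\tilde Y_t^\top$. It also satisfies $\tilde g_s^\top u=a\,g_s^\top(w-w_s)$ and $\|u\|^2\le(1+1/k)R^2$. Hence, whenever $V(Y_t)\le v$,
$$CF_t(w)\le(k+1)^{1/q}\Big(1+\frac1k\Big)\kappa(v)\frac{ev}q\,R^2\le\kappa(v)^2\,\frac{ev}q\,R^2 .$$
Applying this at the scale $v'$ of Lemma B.2 gives the second bound. ∎

*Proof of Theorem 5.5.* (a) We show by induction over tasks that $w-w^*$ is orthogonal to the range of the sketch. This holds initially because the sketch is zero.

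Suppose it holds at the start of a task. The admissible weights that fit the task then form an affine space containing $w^*$. Projected gradient descent converges to the point of this space nearest to its starting point. So the task is fitted exactly, and $\|w-w^*\|$ does not increase. Each new gradient $g_s=x_s$ is orthogonal to the new $w-w^*$, so updating the sketch preserves the hypothesis.

Since $g_s^\top w_s=g_s^\top w^*$ for all $s$, we conclude that
$$CF_t(w)=(w-w^*)^\top A_t(w-w^*)\le\mathcal S_t\|w_0-w^*\|^2 .$$

(b) Take $w_0=0$, $w^*=e_{p+1}$ and $x_s=(g_s,0)$. All these labels are zero, so the weights stay at zero. If $\mathcal S_t=0$, any further example will do. Otherwise, let $u\in\mathbb R^p$ be a unit vector orthogonal to the protected subspace with $u^\top A_tu=\mathcal S_t$. Present the example $x=(u,1)/\sqrt2$. It is orthogonal to the protected subspace, so training converges to $w=(u,1)/2$. Therefore $CF_t(w)=\mathcal S_t/4$. ∎
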